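\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\kp}{\varkappa}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Prj}{\operatorname{Proj}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{Theor}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Corol}{Corollary}

\begin{document}

\begin{center}
{\Large On the limits of optimality of Orthogonal Greedy Algorithm
for spikes and sines.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For $M$-coherent dictionaries, $2m$ steps of Orthogonal Greedy
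Algorithm (Orthogonal Matching Pursuit) are known to give an almost
optimal $m$-term approximation if $m\le 1/(20M)$. We prove that the
order of this range is sharp even for the real dictionary of spikes
and sines in $\R^d$, where $M=\sqrt{2/d}$. For every large prime $d$
there is a combination of $O(1/M)$ elements on which the algorithm
needs at least $d/2=M^{-2}$ steps to reach zero residual. For
arbitrary large $d$ we obtain $cd^{2/3}$ steps.
\end{abstract}

\section{Introduction.}

Greedy approximation by dictionaries with small coherence has been
studied in \cite{GMS}, \cite{Tr}, \cite{DET}, \cite{TZh}, \cite{L}.
All the estimates in these papers stop when the number of terms
reaches the order of the inverse coherence. We ask what happens after
this point for the basic example of the theory, the union of the
standard basis and the trigonometric basis.

We begin with the definitions. A dictionary $\D$ in a real Hilbert
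space $H$ is a set of unit vectors with dense span. It is called
$M$-coherent if
\[
M=\sup_{\phi,\psi\in\D,\ \phi\ne\psi}|\ip{\phi}{\psi}|.
\]
A function is $m$-sparse if it is a linear combination of at most $m$
elements of $\D$. The distance from $f$ to the set of $m$-sparse
functions is denoted by $\sigma_m(f)$.

{\sc Orthogonal Greedy Algorithm (OGA)} {\it Put $f_0:=f$. Given
$f_n$, select an element $g_{n+1}\in\D$ that maximizes
$|\ip{f_n}{g}|$, and put}
\[
f_{n+1}:=f-\Prj_{\spn(g_1,\ldots,g_{n+1})}(f).
\]
Different ways of breaking ties give different realizations of OGA.
Our lower bounds hold for every realization.

A Lebesgue type inequality is an estimate of the form
\begin{equation}\label{leb}
\|f_n\|\le C\sigma_m(f)\quad\mbox{for all }f\in H.
\end{equation}
After the work of Gilbert, Muthukrishnan and Strauss \cite{GMS},
Tropp \cite{Tr}, Donoho, Elad and Temlyakov \cite{DET}, and Temlyakov
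and Zheltov \cite{TZh}, the following was proved by Livshitz \cite{L}.

{\bf Theorem A.} {\it If $\D$ is $M$-coherent and $1\le m\le1/(20M)$,
then $\|f_{2m}\|\le3\sigma_m(f)$ for all $f\in H$.}

In the class of all $M$-coherent dictionaries the order of this range
cannot be improved, by an example of Temlyakov and Zheltov \cite{TZh}
(see also \cite{HSIG}).

{\bf Theorem B.} {\it Let $m\ge2$ and $M=1/(2m-1)$. There are an
$M$-coherent dictionary and an $m$-sparse $f$ such that a realization
of OGA selects none of the $m$ elements that form $f$.}

The dictionary in Theorem B is designed for the purpose. For a given
dictionary the range may be much longer than $1/M$. This follows from
the results of Zhang \cite{Zh} and of Livshitz and Temlyakov \cite{LT}
under conditions of restricted isometry type; see \cite{MMRT} for a
recent account. For random dictionaries OGA may select a wrong element
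\cite{R}, but $O(m)$ steps repair the mistake.

Let $H=\R^d$ be the space of real functions on $\Z_d$, $d\ge3$, and let
$\om:=2\pi/d$. The dictionary $\F_d$ of {\it spikes and sines} consists
of
\begin{itemize}
\item the spikes (standard basis vectors) $\delta_x$, $x\in\Z_d$;
\item the normalized cosines $c_\xi$, proportional to $\cos\om\xi x$,
for integers $0\le\xi\le d/2$;
\item the normalized sines, proportional to $\sin\om\xi x$, for
integers $0<\xi<d/2$.
\end{itemize}
Its coherence is $M=\sqrt{2/d}$. If $d$ is a square, then Dirac combs
give linear dependencies between $O(\sqrt d)$ elements \cite{DH}. For
prime $d$ there is nothing of this kind, by a theorem of Tao
\cite{Tao}. We write $\wh h(\xi):=d^{-1/2}\sum_xh(x)e^{-i\om x\xi}$.

{\bf Theorem C.} {\it If $d$ is prime and $h\ne0$, then
$\sharp\supp h+\sharp\supp\wh h\ge d+1$.}

Thus for prime $d$ sparse representations are unique up to $m=d/4$.
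Bandeira, Lewis and Mixon \cite{BLM} used a discrete Gaussian to show
that stable recovery of the coefficients by $\ell_1$-minimization
still requires $m=O(\sqrt d)$ for spikes and exponentials. This is the
closest earlier result that we know. However, neither non-uniqueness
nor instability of the coefficients contradicts (\ref{leb}), which
involves only the residual. We know of no earlier lower bound that
rules out (\ref{leb}) for $\F_d$ with $n$ a large multiple of $m$.

Our main result is the following.

\begin{Theor}\label{Th1}
There are absolute constants $C_0,c_0,d_0>0$ such that for every
$d\ge d_0$ there is a linear combination $f$ of at most $C_0\sqrt d$
elements of $\F_d$ for which every realization of OGA satisfies
\[
f_n\ne0\quad\mbox{for all }n\le c_0d^{2/3}.
\]
If $d$ is prime, then $f_n\ne0$ for all $n<d/2$.
\end{Theor}

Note that $f_d=0$ for every $f\in\R^d$. A much simpler construction
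gives $d/2$ steps when $d$ has a suitable divisor, and also for other
$d$ at the cost of a logarithm. It allows additional elements in the
dictionary.

\begin{Theor}\label{Th2}
Let $\D\supset\F_d$ be an $M$-coherent dictionary in $\R^d$,
$M\le1/4$. Suppose that either

{\rm(i)} $m$ divides $d$ and $m\ge2Md$, or

{\rm(ii)} $m\ge C_0'Md\log d$, where $C_0'$ is an absolute constant.

\noindent Then there is an $m$-sparse $f$ such that every realization
of OGA satisfies $f_n\ne0$ for all $n<d/2$.
\end{Theor}

\begin{Corol}
Let $\D=\F_d$.

{\rm(i)} Let $n(m)=o(m^{4/3})$, for example $n(m)=Km$ with any fixed
$K$. Then for all large $d$ inequality (\ref{leb}) with
$m=\lceil C_0\sqrt d\,\rceil$ and $n=n(m)$ is false for every $C$.

{\rm(ii)} The inequality $\|f_{800m^2}\|\le3\sigma_m(f)$ holds for all
$m$ and $d$. The number $800m^2$ cannot be replaced by $o(m^2)$, even
if $3$ is replaced by any function of $m$ and $d$, and even if $d$ is
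restricted to primes or to powers of two.
\end{Corol}

Indeed, the inequality in (ii) follows from Theorem A if
$m\le1/(20M)$, and otherwise $800m^2>d$. The negative statements follow
from Theorems \ref{Th1} and \ref{Th2}(i), since $\sigma_m(f)=0$ there.

We do not know whether $d^{2/3}$ in Theorem \ref{Th1} can be replaced
by $d$ for all $d$. We treat only the real dictionary and do not
optimize the constants. The examples are worst-case ones: their
coefficients have very different sizes, and their residuals become very
small, although not zero.

The idea of the proof of Theorem \ref{Th1} is as follows. We force OGA
to select an interval of cosines and an interval of spikes with a short
hole at the origin, where $f=1$. After this we follow the algorithm for
order $d^{2/3}$ steps. At each step it either extends one of the two
intervals or shortens the hole. The reason is that the residual is
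close to an approximate eigenvector of the difference operator that
commutes with time and band limiting. Eventually the hole is a single
point, and the residual is so small that this point is never selected.

\section{Preliminary lemmas.}

Let $U$ be a large absolute constant, and let $d$ be large in terms of
$U$. We call a pair of integers $(a,b)$ {\it admissible} if
\[
U\sqrt d\le a,b\le d^{2/3}/U.
\]
In this section $(a,b)$ is admissible, and hence so is $(b,a)$. Put
\[
\tau:=\om ab,\qquad\e:=\om^2ab^2=\tau^2/a,\qquad
\e^*:=\om^2a^2b=\tau^2/b.
\]
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute and do
not depend on $U$. By $o(1)$ we now denote a quantity that tends to
zero as $U\to\infty$, uniformly in all other parameters. We have
\begin{equation}\label{par}
\begin{gathered}
\tau^{-1},\e,\e^*=o(1),\qquad a,b\le\tau\sqrt d,\qquad a\le b\tau,\\
\om b\le\e\le\tau^2d^{-1/2},\qquad\om a\le\e^*\le\tau^2d^{-1/2}.
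\end{gathered}
\end{equation}

We identify $\Z_d$ with the integers of $(-d/2,d/2]$ and put
$t(x):=1-\cos\om x$. Then
\begin{equation}\label{tdiff}
t(x)-t(y)\asymp\om^2x(x-y),\qquad0\le y\le x\le d/2,\quad y\le d/4.
\end{equation}
Let $\T_b:=\spn(c_0,\ldots,c_b)$. Its elements are the algebraic
polynomials in $t(x)$ of degree at most $b$, so they are defined for
all real $x$. We write $G'$ for the derivative in $x$ and $\partial G$
for the derivative in $t$. Finally, put
\[
O_a:=\{x\in\Z_d:|x|>a\},\qquad\ip{G}{P}_a:=\sum_{x\in O_a}G(x)P(x),
\]
\[
\|G\|_a:=\ip{G}{G}_a^{1/2},\qquad|G|_a:=\max_{x\in O_a}|G(x)|.
\]
We use the inequalities of Markov, Bernstein and Chebyshev for
algebraic polynomials, and standard facts on zeros of orthogonal
polynomials and Gauss quadrature \cite{Sz}.

\begin{Lemm}\label{Lm-MB}
For $G\in\T_b$ and real $a<x\le d/2$ we have $|G(x)|\le2|G|_a$ and
\[
|G'(x)|\lesssim\min\Bigl(\e,\ \om b\sqrt{\tfrac{x}{x-a}}\Bigr)|G|_a.
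\]
Moreover, $|G|_a\lesssim\sqrt\e\,\|G\|_a$.
\end{Lemm}

\begin{proof}
Let $\Gamma$ be the maximum of $|G|$ on the real interval $[a,d/2]$.
Since $t'=\om\sqrt{t(2-t)}$, Bernstein's inequality on $[t(a),2]$ and
(\ref{tdiff}) give
\[
|G'(x)|\le\om b\,\Gamma\sqrt{\tfrac{t(x)}{t(x)-t(a)}}
\lesssim\om b\,\Gamma\sqrt{\tfrac{x}{x-a}}.
\]
For $x\ge2a$ this is $O(\e\Gamma)$. For $x\le2a$ Markov's inequality
gives $|G'(x)|\lesssim\om^2a\,b^2\Gamma=\e\Gamma$. Hence
$\Gamma\le|G|_a+O(\e\Gamma)$, so $\Gamma\le2|G|_a$. It also follows that
$|G|\ge|G|_a/2$ at $\gtrsim1/\e$ points of $O_a$ (note that
$1/\e\le a$). This gives the last claim.
\end{proof}

The next operator is due to Gr\"unbaum \cite{Gr}. It is the finite
analogue of the prolate spheroidal operator. Put
$r(x):=t(x)-t(a+\frac12)$ and
\begin{multline*}
(L_{a,b}h)(x):=r(x+\tfrac12)\bigl(h(x+1)-h(x)\bigr)
-r(x-\tfrac12)\bigl(h(x)-h(x-1)\bigr)\\
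+2\bigl(t(b+\tfrac12)-t(\tfrac12)\bigr)t(x)h(x).
\end{multline*}
We write $L:=L_{a,b}$. For a real even function $G$, let $G^*\in\T_a$ be
the Fourier transform of $G\one_{\{|x|\le a\}}$.

\begin{Lemm}\label{Lm-L}
The operator $L$ maps $\T_b$ into itself and is symmetric with respect
to $\ip{\cdot}{\cdot}_a$. For $G\in\T_b$ we have
\[
L_{b,a}G^*=(LG)^*,\qquad G^*=-\wh{G\one_{O_a}}\ \mbox{ on }O_b,\qquad
\|G^*\|_b\le\|G\|_a.
\]
\end{Lemm}

\begin{proof}
The operator $L$ is symmetric in $\R^d$ and preserves evenness. It
commutes with multiplication by $\one_{O_a}$, because
$r(\pm(a+\frac12))=0$. Let $(X_1h)(x):=h(x)\cos\om x$ and
$(X_2h)(x):=\frac12(h(x+1)+h(x-1))$. With
$\alpha=\cos\om(a+\frac12)$, $\beta=\cos\om(b+\frac12)$ and
$\gamma=\cos\frac\om2$, the definition of $L$ reads
\[
L=2\beta X_1+2\alpha X_2-\gamma^{-1}(X_1X_2+X_2X_1)
+2(\gamma-\alpha-\beta)I.
\]
The Fourier transform interchanges $X_1$ and $X_2$, so
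$\wh{Lh}=L_{b,a}\wh h$. The space $\T_b$ consists of the real even
functions whose Fourier transform vanishes on $O_b$. All the claims
follow from these facts and Parseval's identity.
\end{proof}

The next lemma shows that an approximate eigenvector of $L$ is largest
at the edge of $O_a$. Its proof is a discrete and inhomogeneous version
of the Sonin--P\'olya argument \cite[\S7.31]{Sz}.

\begin{Lemm}\label{Lm-edge}
There is an absolute constant $\gamma_0>0$ such that the following
holds for each $C_1$, if $U$ is large enough. Let $0\ne G\in\T_b$ and
$\mu\in\R$ satisfy
\[
|\mu|\le C_1\om^2\tau,\qquad
\|(L-\mu)G\|_a\le C_1\om^2\sqrt{a\tau}\,|G|_a.
\]
Let $P$ be a real function on $[a+1,d/2]\cap\Z$ with
\[
|P(x)|\le\gamma_0|G|_a,\qquad|P(x+1)-P(x)|\le\gamma_0\e|G|_a.
\]
Then $|G+P|$ attains its maximum on this set only at $a+1$.
\end{Lemm}

\begin{proof}
We may assume that $|G|_a=1$ and $G(a+1)\ge0$. Let $h:=(L-\mu)G$. For
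$0\le j\le J:=\lfloor d/2\rfloor-a-1$ put
\[
G_j:=G(a+1+j),\qquad h_j:=h(a+1+j),\qquad r_j:=r(a+\tfrac12+j),
\]
\[
V_j:=2\bigl(t(b+\tfrac12)-t(\tfrac12)\bigr)t(a+1+j)-\mu.
\]
Put $D_j:=G_j-G_{j-1}$ and $w_j:=r_jD_j$ for $j\ge1$, and $w_0:=0$.
Since $r_0=0$,
\begin{equation}\label{rec}
w_{j+1}-w_j=h_j-V_jG_j,\qquad0\le j<J.
\end{equation}
The sequences $r_j$ and $V_j$ increase, and by (\ref{tdiff})
\[
r_j\asymp\om^2j(a+j),\qquad r_{j+1}-r_j\lesssim\om^2(a+j),\qquad
V_j\asymp\om^2\tau^2(1+j/a)^2.
\]
Lemma \ref{Lm-MB}, applied to $h\in\T_b$ and to $G$, gives
\begin{equation}\label{hD}
|h_j|\lesssim C_1\om^2\tau^{3/2}=o(V_0),\qquad
D_j^2\lesssim\min(\e^2,\ \e/j+\e/a).
\end{equation}

For $1\le j\le J$ define
\[
E_j:=G_jG_{j-1}+\frac{w_j^2}{r_jV_j}.
\]
From $V_{j+1}\ge V_j$ and (\ref{rec}) we get
\begin{align*}
V_j(E_{j+1}-E_j)&\le V_jG_j(D_j+D_{j+1})+w_{j+1}D_{j+1}-w_jD_j\\
&=h_j(D_j+D_{j+1})-w_jw_{j+1}\bigl(r_j^{-1}-r_{j+1}^{-1}\bigr).
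\end{align*}
Here $-w_jw_{j+1}\le\frac14(w_{j+1}-w_j)^2\le V_j^2$. Therefore
\[
E_{j+1}-E_j\le V_j\bigl(r_j^{-1}-r_{j+1}^{-1}\bigr)
+\frac{|h_j|(|D_j|+|D_{j+1}|)}{V_j}.
\]
The sum of the first terms over all $j$ is
\[
\lesssim\om^2b^2\sum_{j=1}^J\frac{a+j}{j^2}\lesssim\e=o(1).
\]
By (\ref{hD}) and $a\e=\tau^2$ we have
$\sum_jD_j^2(1+j/a)^{-4}\lesssim\e\log\tau$. So, by the Cauchy
inequality, the sum of the second terms is
\[
\lesssim C_1\om^2\sqrt{a\tau}\cdot\frac{\sqrt{\e\log\tau}}{\om^2\tau^2}
=C_1\sqrt{\frac{\log\tau}{\tau}}=o(1).
\]
Since $G_j^2\le E_j+O(\e)$, we obtain
\begin{equation}\label{sonin}
G_j^2\le E_i+o(1),\qquad1\le i\le j\le J.
\end{equation}
We have $r_1/V_1\asymp1/\e$, so $E_1=G_0^2+O(\e)$. As
$\max_j|G_j|=1$, inequality (\ref{sonin}) gives $G_0=1-o(1)$.

Let $\eta>0$ be a small absolute constant, chosen before $U$. Put
$i:=\lfloor\eta/\e\rfloor$ and $\beta:=V_0/r_1\asymp\e$. For
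$1\le j\le i$ we have $j/a\le\tau^{-2}$, and hence
\[
G_j=1+O(\eta),\qquad V_j=(1+o(1))V_0,\qquad r_j=(1+o(1))jr_1.
\]
Summing (\ref{rec}) we find $w_j=-(1+O(\eta))jV_0$, that is,
\begin{equation}\label{slope}
D_j=-(1+O(\eta))\beta,\qquad1\le j\le i.
\end{equation}
It follows that
\[
E_i=G_0^2-2\beta i+\beta i+O(\eta^2)+o(1),\qquad\beta i\asymp\eta.
\]
For small $\eta$, (\ref{sonin}) now gives $G_0-|G_j|\gtrsim\eta$ for all
$j\ge i$. If $\gamma_0$ is small, this excludes a maximum of $|G+P|$ at
$j\ge i$. For $0\le j\le i$ the function $G+P$ is positive, and it is
strictly decreasing by (\ref{slope}).
\end{proof}

For real $y$ let $K_y\in\T_b$ be the reproducing kernel, defined by
$\ip{G}{K_y}_a=G(y)$ for all $G\in\T_b$. Put
\[
k=k(a,b):=K_0(0)=\|K_0\|_a^2
=\max_{0\ne G\in\T_b}\frac{G(0)^2}{\|G\|_a^2}.
\]

\begin{Lemm}\label{Lm-k}
{\rm(a)} $d^{-1/2}e^{\tau/2}\le k\lesssim\e\,e^{3\tau}$.

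{\rm(b)} $|\partial^iG|\le b^{2i}\sqrt k\,\|G\|_a$ for $G\in\T_b$,
$0\le t\le2$ and $i=0,1,2$.

{\rm(c)} $k\le k(a+1,b)\lesssim k$ and $k\le k(a,b+1)\lesssim k$.
\end{Lemm}

\begin{proof}
(a) An affine map of $[t(a),2]$ onto $[-1,1]$ sends $0$ to a point of
modulus $\cosh((1+o(1))\om a)$. The upper bound therefore follows from
Chebyshev's inequality and Lemma \ref{Lm-MB}. For the lower bound put
$l:=\lfloor b/2\rfloor$. Let $G$ be the product of the Chebyshev
polynomial of degree $l$ for $[t(a),2]$ and the kernel
$(2l+1)^{-1}\sum_{|\xi|\le l}\cos\om\xi x$. Then
\[
\|G\|_a^2\le\frac{d}{2l+1}\le\sqrt d,\qquad
G(0)^2\ge\tfrac14e^{(1-o(1))\tau}.
\]

(b) Let $p_0,\ldots,p_b$ be the orthonormal polynomials in $t$ for
$\ip{\cdot}{\cdot}_a$. Their zeros lie in $(t(a+1),2)$. So for
$|y|\le a+1$
\[
\|K_y\|_a^2=\sum_jp_j(t(y))^2\le\sum_jp_j(0)^2=k.
\]
For $a<|y|\le d/2$ Lemma \ref{Lm-MB} gives $\|K_y\|_a^2\lesssim\e$, and
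$\e=o(k)$ by (a) and (\ref{par}). This proves the case $i=0$. Markov's
inequality on $[0,2]$ gives the other two.

(c) The lower bounds are clear. By Lemma \ref{Lm-MB},
\begin{equation}\label{onepoint}
\|G\|_{a+1}^2=\|G\|_a^2-2G(a+1)^2\ge\tfrac12\|G\|_a^2,\qquad G\in\T_b.
\end{equation}
Hence $k(a+1,b)\le2k$. Now let $G=G_1+qc_{b+1}$ with $G_1\in\T_b$. On
$O_{b+1}$ we have $G^*=-\wh{G\one_{O_a}}$. So (\ref{onepoint}) for the
pair $(b,a)$ gives $\|G^*\|_b\le\sqrt2\|G^*\|_{b+1}\le\sqrt2\|G\|_a$.
Therefore
\[
|q|=\sqrt2\,\bigl|G^*(b+1)+\wh{G\one_{O_a}}(b+1)\bigr|\lesssim\|G\|_a,
\qquad\|G_1\|_a\lesssim\|G\|_a.
\]
Thus $|G(0)|\lesssim(\sqrt k+d^{-1/2})\|G\|_a\lesssim\sqrt k\,\|G\|_a$.
\end{proof}

\begin{Lemm}\label{Lm-K}
Let $\Lambda:=-\partial K_0(0)/k$. Then
\[
\Lambda\gtrsim(\om a)^{-2},\qquad k\lesssim a|K_0|_a^2,
\]
and there is a number $\mu$ such that
\[
0\le\mu\lesssim\om^2\tau,\qquad\|(L-\mu)K_0\|_a\lesssim\om^2\sqrt k.
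\]
\end{Lemm}

\begin{proof}
We have $\ip{K_0}{tP}_a=0$ for $P\in\T_{b-1}$. So $K_0$ is an
orthogonal polynomial of degree $b$ for the weight $t$ on $O_a$. With
$t_0:=t(a+1)$ this gives
\[
K_0=k\prod_{j=1}^b\Bigl(1-\frac t{z_j}\Bigr),\qquad
t_0<z_1<\ldots<z_b<2,\qquad\Lambda=\sum_j\frac1{z_j}.
\]

By Gauss quadrature, $z_1\ip{tP}{P}_a\le\|tP\|_a^2$ for all
$P\in\T_{b-1}$. Take $l:=\lfloor b/2\rfloor$ and
\begin{equation}\label{jackson}
P(x):=\Phi_l(\om(x-a))+\Phi_l(\om(x+a)),\qquad
\Phi_l(\theta):=\Bigl(\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Bigr)^4.
\end{equation}
We have $\Phi_l(\theta)\gtrsim1$ for $|\theta|\le2/l$, and
$\Phi_l(\theta)\lesssim\min(1,(l\theta)^{-4})$ for $|\theta|\le\pi$.
Since $d/l\le a$, it follows that
\[
\ip{tP}{P}_a\gtrsim(\om a)^2d/l,\qquad\|tP\|_a^2\lesssim(\om a)^4d/l.
\]
Thus $z_1\lesssim(\om a)^2$, which proves the first claim.

Write $z_1=t(a+1+u)$ with $0<u\lesssim a$, and $K_0=(z_1-t)W$. Since
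$\ip{K_0}{tW}_a=0$,
\[
k=\ip{K_0}{K_0+tW}_a=z_1\sum_{x\in O_a}(z_1-t(x))W(x)^2.
\]
At most $2(u+1)$ terms of this sum are positive. The largest one is at
$x=a+1$ and equals $K_0(a+1)^2/(z_1-t_0)$. By (\ref{tdiff}),
$z_1-t_0\gtrsim\om^2au$, so
\[
k\lesssim a(1+1/u)K_0(a+1)^2.
\]
As $K_0(a+1+u)=0$, Lemma \ref{Lm-MB} gives
$|K_0(a+1)|\le\min(1,u)|K_0|_a$. This proves the second claim.

By Lemma \ref{Lm-k}(b), $|K_0|\le k$ for $0\le t\le2$. Chebyshev's
inequality at $t=-t_0$ gives
\[
2^{t_0\Lambda}\le\prod_j(1+t_0/z_j)\le\exp\bigl(b\sqrt{2t_0}\bigr),
\]
so $\Lambda\lesssim b/(\om a)$. For even $G$ we have
$(LG)(0)=q(G(0)-G(1))$, where $q:=-2r(\frac12)\asymp(\om a)^2$. Put
$\mu:=(LK_0)(0)/k$. Then
\[
0\le\mu=q\Bigl(1-\prod_j\bigl(1-t(1)/z_j\bigr)\Bigr)
\le q\,t(1)\Lambda\lesssim\om^2\tau.
\]
The polynomial $h:=(L-\mu)K_0$ vanishes at $0$. So $h=tP$ with
$P\in\T_{b-1}$ and $\|P\|_a\le\|h\|_a/t_0$. By Lemma \ref{Lm-L} and
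Lemma \ref{Lm-k}(b),
\[
\|h\|_a^2=\ip{K_0}{(L-\mu)h}_a=-q\,t(1)P(1)
\le\frac{q\,t(1)}{t_0}\sqrt k\,\|h\|_a.
\]
Since $q\,t(1)/t_0\lesssim\om^2$, the last claim follows.
\end{proof}

\section{Notations.}

For an admissible pair put $\rho=\rho(a,b):=(k\sqrt d)^{-1/2}$. By Lemma
\ref{Lm-k}(a),
\begin{equation}\label{rho}
\rho\le e^{-\tau/4}.
\end{equation}
We write $A\preceq B$ if $A\le\tau^CB$ with an absolute constant $C$. By
(\ref{rho}), if $A\preceq\rho^\gamma B$ with a fixed $\gamma>0$, then
$A=o(B)$.

A {\it state} consists of an admissible pair $(a,b)$, a set
$S=\{0,1,\ldots,s\}$, and a set $Y\subset\{-a-1,a+1\}$ with at most one
point. We require that
\begin{equation}\label{good}
s\le\sqrt d\,\rho^{4/9},\qquad s+1\ge\sqrt d\,\rho^{2/3},
\end{equation}
and we put $\zeta:=s/\sqrt d$. The {\it elements of the state} are
\[
c_0,\ldots,c_b\qquad\mbox{and}\qquad
\delta_x,\quad x\in\bigl(\{|x|\le a\}\setminus S\bigr)\cup Y.
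\]
Let $F$ be the projection of $\one_S$ onto the orthogonal complement of
these elements, and put
\[
\la:=\max_{g\in\F_d}|\ip{F}{g}|,\qquad
\kp:=\|F\|^2=\sum_{y\in S}F(y).
\]

There is a polynomial $Q\in\T_b$ such that $F=1-Q$ on $S$, $F=-Q$ on
$O_a\setminus Y$, and $F=0$ elsewhere. Thus
\begin{equation}\label{F}
F=\nu-Q\one_{O_a},\qquad\nu:=F\one_S+Q\one_Y.
\end{equation}
Since $Q$ is even and $Y$ has at most one point,
\begin{equation}\label{Qtriv}
|Q|_a\le\la,\qquad\|Q\|_a^2\le2\kp,\qquad
d^{-1/2}\sum_y|\nu(y)|\le\frac{s+2}{\sqrt d}\,\la=o(\la).
\end{equation}
The orthogonality of $F$ to $\T_b$ means that $Q=\sum_y\nu(y)K_y$. We
write this as
\[
Q=\kp K_0+R,\qquad R=R_1+R_2,
\]
\[
R_1:=\sum_{y=1}^sF(y)(K_y-K_0),\qquad R_2:=\sum_{y\in Y}Q(y)K_y.
\]

\section{Main lemmas.}

Throughout this section a state is fixed.

\begin{Lemm}\label{Lm-size}
We have
\begin{gather}
\frac1{8k}\le\kp\preceq\frac1k,\qquad
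\max_S|F|\preceq\zeta^2+\rho^{4/3},\label{size1}\\
\|R_1\|_a\preceq\rho^{2/9}k^{-1/2},\qquad
\|R_2\|_a\lesssim\sqrt\e\,|Q|_a,\label{size2}\\
\kp\sqrt k\lesssim\sqrt a\,\la,\qquad\rho\preceq\la,\qquad
\bigl(\sqrt\e+\sqrt{\e^*}\bigr)\|R\|_a=o(\la).\label{size3}
\end{gather}
\end{Lemm}

\begin{proof}
By (\ref{par}), $b^2t(s)\preceq\zeta^2$. So Lemma \ref{Lm-k}(b) gives
\begin{equation}\label{osc}
|G(y)-G(0)|\preceq\zeta^2\sqrt k\,\|G\|_a,\qquad G\in\T_b,\ y\in S.
\end{equation}
The polynomial $Q$ minimizes the norm of $F$. Comparing it with $K_0/k$
and using (\ref{osc}) and (\ref{good}), we get
\[
\kp\preceq k^{-1}+s\zeta^4=k^{-1}(1+\zeta^5\rho^{-2})\le2k^{-1}.
\]
Hence $\|Q\|_a\preceq k^{-1/2}$, and by (\ref{osc}) the oscillation of
$F$ on $S$ is $\preceq\zeta^2$. By (\ref{good}), the mean value of $F$
on $S$ is $\kp/(s+1)\preceq\rho^{4/3}$. This gives the bound for
$\max_S|F|$, and in particular $\max_S|F|\preceq\rho^{8/9}$. So
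$Q(0)\ge1/2$ and $2\kp\ge\|Q\|_a^2\ge1/(4k)$. We have proved
(\ref{size1}).

Inequality (\ref{osc}) says that $\|K_y-K_0\|_a\preceq\zeta^2\sqrt k$.
Therefore
\[
\|R_1\|_a\preceq s\rho^{8/9}\zeta^2\sqrt k
=\zeta^3\rho^{-10/9}k^{-1/2}\le\rho^{2/9}k^{-1/2}.
\]
For $y\in O_a$ we have $\|K_y\|_a\lesssim\sqrt\e$ by Lemma \ref{Lm-MB}.
This proves (\ref{size2}).

Put $\Gamma:=\kp|K_0|_a$. By Lemma \ref{Lm-K}, (\ref{size1}) and
(\ref{par}),
\[
\Gamma\gtrsim\kp\sqrt{k/a}\gtrsim(ka)^{-1/2}\ge\rho\,\tau^{-1/2}.
\]
Since $a\e,a\e^*\le\tau^3$, it follows from (\ref{size2}) and
(\ref{Qtriv}) that
\[
\bigl(\sqrt\e+\sqrt{\e^*}\bigr)\|R\|_a=o(\Gamma)+o(\la).
\]
By Lemma \ref{Lm-MB}, $\Gamma\le|Q|_a+|R|_a\le\la+o(\Gamma)+o(\la)$.
Thus $\Gamma\le2\la$, and (\ref{size3}) follows.
\end{proof}

\begin{Lemm}\label{Lm-out}
Let $g\in\F_d$ satisfy $|\ip{F}{g}|=\la$, and suppose that
$g\ne\delta_y$ for all $y\in S$. Then $g$ is one of $\delta_{a+1}$,
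$\delta_{-a-1}$, $c_{b+1}$, and $\la\preceq\rho$.
\end{Lemm}

\begin{proof}
Since $\la>0$, $g$ is not an element of the state. If $g$ were a sine,
then (\ref{F}) and (\ref{Qtriv}) would give
$|\ip{F}{g}|=|\ip{\nu}{g}|=o(\la)$. So two cases remain.

Let $g=\delta_x$ with $x\in O_a$. Then $|Q(x)|=|Q|_a=\la$. By
(\ref{size3}) and Lemma \ref{Lm-MB}, $|R|_a=o(\la)$, and the increments
of $R$ on $[a+1,d/2]$ are $o(\e\la)$. In particular
$|\kp K_0|_a\ge\la/2$. By Lemma \ref{Lm-K} we may apply Lemma
\ref{Lm-edge} to $G=\kp K_0$ and $P=R$, with an absolute constant $C_1$.
It gives $|x|=a+1$. Moreover,
\[
\la\lesssim\sqrt\e\,\|Q\|_a\preceq\sqrt{\e/k}\le\tau\rho.
\]

Let $g=c_\xi$ with $\xi>b$. We have
$\ip{F}{c_\xi}=\sqrt2\re\wh F(\xi)$, except that the factor $\sqrt2$ is
absent when $\xi=d/2$. By (\ref{F}) and Lemma \ref{Lm-L}, on $O_b$
\[
\re\wh F=G+P,\qquad G:=\kp K_0^*,\qquad P:=R^*+\re\wh\nu.
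\]
Since $\|R^*\|_b\le\|R\|_a$, estimate (\ref{size3}) and Lemma
\ref{Lm-MB} for the pair $(b,a)$ show that $R^*$ is $o(\la)$ on
$[b+1,d/2]$ and has increments $o(\e^*\la)$ there. The same is true of
$\wh\nu$, by (\ref{Qtriv}), because $\nu$ is supported in $|y|\le a+1$
and $\om a\le\e^*$. Hence $|G|_b\ge\la/2$. With $\mu$ from Lemma
\ref{Lm-K}, we obtain from Lemma \ref{Lm-L}, (\ref{size3}) and
$a\le b\tau$ that
\[
\|(L_{b,a}-\mu)G\|_b\le\kp\|(L-\mu)K_0\|_a
\lesssim\om^2\kp\sqrt k\lesssim\om^2\sqrt a\,\la
\lesssim\om^2\sqrt{b\tau}\,|G|_b.
\]
Lemma \ref{Lm-edge} for the pair $(b,a)$ shows that $|\re\wh F|$ attains
its maximum on $[b+1,d/2]$ only at $b+1$. As $b+1<d/2$, we get
$\xi=b+1$. Finally,
\[
\la\le2|G|_b\lesssim\kp\sqrt{\e^*k}\preceq\sqrt{\e^*/k}\le\tau\rho.
\qedhere
\]
\end{proof}

\begin{Lemm}\label{Lm-in}
If $s=0$, then $|F(0)|<\la$. If $s\ge1$, then $F(s)>|F(x)|$ for
$0\le x<s$, and $\zeta^2\preceq F(s)$.
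\end{Lemm}

\begin{proof}
If $s=0$, then Lemma \ref{Lm-size} gives
$|F(0)|\preceq\rho^{4/3}\preceq\rho^{1/3}\la$.

Let $s\ge1$. Then $d^{-1/2}\le\rho^{4/9}$ by (\ref{good}), so
$\e\preceq\rho^{4/9}$. By (\ref{size2}) and Lemma \ref{Lm-MB},
$\|R_2\|_a\lesssim\e\|Q\|_a$, and hence
$\|R\|_a\preceq\rho^{2/9}k^{-1/2}$. Put $B:=\kp k\Lambda$. For
$0\le t\le t(s)$, Lemma \ref{Lm-k}(b) gives
\[
|\partial Q+B|\le\kp k\,b^4t(s)+b^2\sqrt k\,\|R\|_a
\preceq b^2\rho^{2/9}.
\]
On the other hand, $B\gtrsim(\om a)^{-2}=b^2/\tau^2$ by Lemma \ref{Lm-K}
and (\ref{size1}). So $\partial Q=-(1+o(1))B$ on this interval, and
\begin{equation}\label{parab}
F(y)-F(x)=\bigl(\tfrac12+o(1)\bigr)B\om^2(y^2-x^2),\qquad0\le x<y\le s.
\end{equation}
Thus $F$ is strictly increasing on $S$. For $0<x<s$ its mean slope on
$[0,x]$ is smaller than its mean slope on $[x,s]$, since $s+x\ge2x$. So
the graph of $F$ on $S$ lies under the chord joining its ends, and
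\[
0<\kp=\sum_{y\in S}F(y)\le\tfrac12(s+1)\bigl(F(0)+F(s)\bigr).
\]
Hence $-F(s)<F(0)\le F(x)<F(s)$ for $0\le x<s$. By (\ref{parab}),
\[
2F(s)>F(s)-F(0)\gtrsim B\om^2s^2\gtrsim s^2/a^2\ge\zeta^2/\tau^2.
\qedhere
\]
\end{proof}

\begin{Lemm}\label{Lm-step}
Suppose that $a,b\le d^{2/3}/U-1$, and let $g\in\F_d$ satisfy
$|\ip{F}{g}|=\la$. Then the elements of the state together with $g$ are
the elements of another state, whose set $S$ is contained in the old
one.
\end{Lemm}

\begin{proof}
Suppose that $g=\delta_y$ with $y\in S$. By Lemma \ref{Lm-in},
$y=s\ge1$. So $s$ is replaced by $s-1$, and $\rho$ does not change. By
Lemma \ref{Lm-size}, $\rho\preceq\la\preceq\zeta^2+\rho^{4/3}$. This is
impossible if $\zeta<\rho^{2/3}$. Hence $s\ge\sqrt d\,\rho^{2/3}$, and
(\ref{good}) holds for $s-1$.

Otherwise Lemma \ref{Lm-out} applies, and $S$ does not change. There are
three possibilities: $b$ increases by one; or $Y$ was empty and gets a
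point; or $g$ is the spike opposite to the point of $Y$, so that $a$
increases by one and $Y$ becomes empty. By Lemma \ref{Lm-k}(c), the new
value $\rho'$ satisfies $\rho\lesssim\rho'\le\rho$. So the second
inequality in (\ref{good}) is preserved. By Lemmas \ref{Lm-in} and
\ref{Lm-out}, $\zeta^2\preceq\la\preceq\rho$. Hence
$\zeta=o(\rho^{4/9})$, and the first inequality is preserved too.
\end{proof}

\section{Proof of Theorem \ref{Th1}.}

Fix $U$ so large that all the lemmas hold. Consider the state with
\[
a=b=\lceil U\sqrt d\,\rceil,\qquad
s=\lfloor\sqrt d\,\rho^{1/2}\rfloor,\qquad Y=\emptyset.
\]
It satisfies (\ref{good}). List its elements as $\phi_1,\ldots,\phi_p$,
with the cosines first, and put
\[
f:=\one_S+\sum_{i=1}^pA^{p+1-i}\phi_i,
\]
where $A$ is large in terms of $d$. This is a combination of
$2a+b+2\le4U\sqrt d$ elements of $\F_d$.

We first show that OGA begins by selecting $\phi_1,\ldots,\phi_p$. Let
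$\Pi_i$ be the orthogonal projection onto
$\spn(\phi_1,\ldots,\phi_{i-1})$. If $\phi_i$ is a cosine, then
$\Pi_i\phi_i=0$. If $\phi_i=\delta_y$, then every $v$ in this span
coincides on $O_a\cup\{y\}$ with an element of $\T_b$. By Lemma
\ref{Lm-k}(b), $|v(y)|\le\sqrt k\,\|v\|$, which means that
$\|\Pi_i\phi_i\|\le\sqrt k$. For our state $\tau$ stays bounded and
$\e\to0$ as $d\to\infty$. So by Lemma \ref{Lm-k}(a) we have
$\|\Pi_i\phi_i\|\le1/4$ for large $d$. Then $h_i:=\phi_i-\Pi_i\phi_i$
satisfies
\[
\ip{h_i}{\phi_i}\ge\tfrac{15}{16}>M+\tfrac14\ge|\ip{h_i}{g}|,
\qquad g\in\F_d\setminus\{\phi_i\}.
\]
Since $A^{-(p+1-i)}(f-\Pi_if)\to h_i$ as $A\to\infty$, induction on $i$
gives $g_i=\phi_i$ for all $i\le p$, if $A$ is large enough.

Suppose that $g_1,\ldots,g_n$, $n\ge p$, are the elements of a state
whose set $S$ is contained in the initial one. Then $f-\one_S$ lies in
their span, so $f_n$ is the function $F$ of this state. By Lemma
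\ref{Lm-step}, OGA passes from state to state up to a step $n_1$ at which
$\max(a,b)>d^{2/3}/U-1$. At this step
\[
n_1\ge\max(a,b)\ge\frac{d^{2/3}}{2U},\qquad
\|f_{n_1}\|^2=\kp\ge\frac1{8k}>0.
\]
This proves the first claim, with $C_0=4U$ and $c_0=1/(2U)$.

In the last state $\tau\ge\max(a,b)/\sqrt d\ge d^{1/6}/(2U)$. For large
$d$ it follows from (\ref{rho}), (\ref{good}) and (\ref{size1}) that
\[
s=0,\qquad\|f_{n_1}\|^2\le\tau^C\sqrt d\,e^{-\tau/2}<1/d.
\]
In particular, $f-\delta_0\in\spn(g_1,\ldots,g_{n_1})$. So for every
$n\ge n_1$ with $f_n\ne0$ we have
\[
0<\ip{f_n}{\delta_0}=\ip{f_n}{f}=\|f_n\|^2<d^{-1/2}\|f_n\|
\le\max_x|\ip{f_n}{\delta_x}|.
\]
Thus $\delta_0$ is not selected as long as the residual is nonzero.

Let $d$ be prime, and let $n$ be the first step with $f_n=0$. Then
$\delta_0\in\spn(g_1,\ldots,g_n)$, and none of these elements equals
$\delta_0$. Write $\delta_0=v+h$, where $v$ is a combination of the $n'$
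selected spikes and $h$ is a combination of the $n-n'$ selected cosines
and sines. Then
\[
h(0)=1,\qquad\sharp\supp h\le n'+1,\qquad\sharp\supp\wh h\le2(n-n').
\]
By Theorem C, $d+1\le2n+1$, that is, $n\ge d/2$. $\square$

\section{Proof of Theorem \ref{Th2}.}

We use a simple observation, in the spirit of the recovery conditions of
\cite{Tr} and \cite{HDS}. Let $f=\sum_\xi\alpha_\xi c_\xi$ with
$\alpha_\xi\ge0$, and suppose that every nonzero coefficient $u$
satisfies
\begin{equation}\label{tail}
M\sum_{\xi:\ \alpha_\xi\le u}\alpha_\xi<u.
\end{equation}
As long as only cosines have been selected, the residual is the sum of
the remaining terms. Let $u>0$ be the largest remaining coefficient. By
(\ref{tail}), every element of $\D$ other than a cosine has an inner
product of modulus less than $u$ with the residual. So OGA removes the
terms one at a time. It therefore suffices to find a combination $f$ of
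at most $m$ spikes that satisfies (\ref{tail}) and has $\alpha_\xi>0$ for
$0\le\xi<d/2$. We prescribe the real even function $\wh f$. Then
$\alpha_\xi=\sqrt2\wh f(\xi)$, except that $\alpha_\xi=\wh f(\xi)$ for
$\xi=0$ and $\xi=d/2$.

(i) Put $\wh f(\xi):=\eta^{\operatorname{dist}(\xi,m\Z)}$, where $\eta>0$
is small. This function is $m$-periodic, so $f$ is supported on the $m$
multiples of $d/m$. Each value of the exponent occurs for at most
$d/m+1$ points $\xi\in[0,d/2]$. Hence the left side of (\ref{tail}) is at
most
\[
M\bigl(d/m+1+\sqrt2\,d\eta\bigr)u\le(3/4+d\eta)u<u.
\]

(ii) We use a monotone version of fast decreasing polynomials (compare
\cite{IT}). With $\Phi_l$ from (\ref{jackson}), for $l\ge2$ put
\[
B_l(\theta):=2-\frac1{Z_l}\int_0^\theta\Phi_l(v)\sin v\,dv,\qquad
Z_l:=\int_0^\pi\Phi_l(v)\sin v\,dv\asymp l^{-2}.
\]
This is a cosine polynomial of degree less than $2l$. It decreases from
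$2$ to $1$ on $[0,\pi]$, and $-B_l'/B_l\gtrsim l$ on $[1/l,2/l]$. For a
power of two $N\ge2$ put
\[
P(\theta):=(1+\cos\theta)^N\prod_{l=2,4,8,\ldots,N}B_l(\theta)^{N/l}.
\]
Then $\deg P\lesssim N\log N$, the polynomial $P$ is positive and
decreasing on $[0,\pi)$, and $-P'/P\gtrsim N$ on $[1/N,\pi)$.

Let $q:=\lfloor1/(4M)\rfloor\ge1/(8M)$. Choose $N\asymp Md$ so that
$N\om q$ exceeds a large absolute constant. Then
\[
P(\theta+\om q)\le P(\theta)/2,\qquad0\le\theta\le\pi-\om q.
\]
Put $\wh f(\xi):=P(\om\xi)$. The support of $f$ has at most
$2\deg P+1\lesssim Md\log d$ points. If $\xi$ is the first index with
$\alpha_\xi\le u$, then $P(\om\xi)\le u$. Summing over blocks of length
$q$, we see that the left side of (\ref{tail}) is at most
$2\sqrt2\,Mqu<u$. $\square$

\end{document}
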